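# The Price of No-Holdback in Assemble-to-order Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

An assemble-to-order (ATO) policy *holds back* when it leaves a customer waiting although every required part is on hand. Learned policies and asymptotically optimal policies both do this. We ask what it costs to forbid holdback when component orders are free to adapt. For every bill of materials and all non-identical lead times, we show that the loss in long-run average cost is $O(\sigma^2/\mu_{\min})$. Here $\sigma$ measures demand variability in one period and $\mu_{\min}$ is the smallest mean demand. The bound does not depend on the lead times, whereas under base-stock ordering with lead time $L$ every no-holdback rule can lose $\Omega(\sqrt L)$. The main tool is a sample-path construction that replaces reserved stock by a floor on order quantities. For equal lead times, a multiscale averaging argument makes the constant polynomial in the system size, at the expense of a factor $\log^3L$. For two products sharing one component, we find the exact limit of the loss, which shows that the order $\sigma^2/\mu_{\min}$ is sharp.

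## 1 Introduction

A manufacturer that assembles to order must decide which customers receive scarce common components. The *no-holdback* rule requires that any waiting order that can be built is built at once. The rule is easy to audit and to explain to customers, but it prevents saving parts for more valuable orders.

Yu, Cai, Wang and Deng [14] learn ATO policies from data and observe that the learned policy often breaks this rule. They suggest that obeying it may cause double-digit percentage losses in complex systems. Their benchmark heuristic, however, prescribes the orders as well as the allocation, so the comparison does not isolate the rule. This leads to two questions:

1. **Cost of the Rule:** How much worse than optimal is the best no-holdback policy when its orders are also optimized?
2. **Source of the Cost:** Is the loss driven by the lead times, the size of the system, or the demand?

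Earlier work gives positive answers for special structures. No-holdback is optimal in certain systems with symmetric costs [2, 8], and N- and W-systems are analyzed in [7]. For general bills of materials, the policies of Reiman and Wang [10] and Reiman, Wan and Wang [9] have optimality gap $o(\sqrt L)$, but they hold back. Wan and Wang [12] show, in a production–inventory model, that many systems need reservation to be asymptotically optimal. We know of no earlier result showing that no-holdback can be asymptotically optimal for a general bill of materials.

**Our Contributions.** We show that a change in ordering can take the place of reservation.

First, we turn any policy, and even a plan that takes finished products apart, into a no-holdback policy with a sample-path cost guarantee (Theorem 1). The construction puts a floor on each order, a mirror image of the order cap used for lost sales [13]. We deduce that the cost of the rule is bounded uniformly in the lead times, and is zero when demand is steady enough (Theorem 2). For equal lead times we also give a bound that is polynomial in the system size (Theorem 3).

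Second, for one shared component we compute the exact long-lead-time limit of the loss, optimizing over all ordering policies (Theorem 4). The loss is large when the product that should absorb shortages sells slowly.

## 2 The ATO Model and the No-holdback Rule

There are $m$ products and $n$ components. Product $i$ uses $A_{ij}\in\mathbb Z_+$ units of component $j$, and $A$ has no zero row or column. Demands $d(1),d(2),\ldots\in\mathbb R_+^m$ are i.i.d., with means $\mu_i>0$ and finite standard deviations $\sigma_i$. Products may be correlated within a period. Quantities are divisible, and the system starts empty.

An order for component $j$ placed after observing $d(t)$ can be used in period $t+L_j$, where $L_j\ge1$. (In the timing of [14], this is their lead time plus one.) Let $L=\max_jL_j$, and let $\mathcal F_t$ be the information available in period $t$.

Write $D(t)$, $Y(t)$ and $Z(t)$ for cumulative demand, assembly and deliveries. A *policy* is a pair of nondecreasing processes $Y,Z$ such that $Y(t)$ is $\mathcal F_t$-measurable, $Z_j(t)$ is $\mathcal F_{t-L_j}$-measurable and zero for $t<L_j$, and
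$$B(t):=D(t)-Y(t)\ge0,\qquad I(t):=Z(t)-A^\top Y(t)\ge0 .$$
With holding costs $h>0$, backlog costs $b>0$ and $c:=b+Ah$, the cost in period $t$ is
$$C(t)=h^\top I(t)+b^\top B(t)=h^\top Z(t)+b^\top D(t)-c^\top Y(t).\tag{1}$$

A policy is *no-holdback* if, whenever $B_i(t)>0$, some component $j$ with $A_{ij}>0$ has $I_j(t)=0$. This constraint is not convex.

We use the long-run average cost $J=\limsup_{T}T^{-1}\sum_{t\le T}\mathbb EC(t)$. Let $J^*$ and $J^{\rm NH}$ be its infima over all policies and over no-holdback policies. The *price of no-holdback* is $J^{\rm NH}-J^*$. Throughout,
$$\bar a=\max_j\sum_iA_{ij},\qquad \bar c=\max_ic_i,\qquad \sigma=\sum_i\sigma_i,\qquad \mu_{\min}=\min_i\mu_i .$$

## 3 Algorithm and Theoretical Guarantees

A *plan* is a pair $(Y^\circ(t),Z^\circ(t))_{t\ge t_0}$, with $t_0\ge L$, that has the measurability of a policy and satisfies $Y^\circ\le D$ and $A^\top Y^\circ\le Z^\circ$. It need not be monotone or nonnegative. Its cost $C^\circ(t)$ is given by (1). Every policy is a plan.

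Choose assembly caps $\bar y\in\mathbb R_+^m$ and order floors $\underline z\in\mathbb R_+^n$ with
$$\underline z_j\ \ge\ \sum_{i\ne i'}A_{ij}\,\bar y_i\qquad\text{whenever }A_{i'j}>0.\tag{2}$$
Thus the floor of a component covers the caps of all its users but one.

> **Algorithm 1: Floor and Cap.**
>
> **Input:** A plan $(Y^\circ,Z^\circ)$ and vectors $\bar y,\underline z$ satisfying (2).
>
> Set $Y(t)=Z(t)=P(t)=0$ for $t<t_0$. **For** $t\ge t_0$, with coordinatewise maxima and minima:
>
> 1. Deliveries, ordered one lead time earlier, are $Z(t)=\max\{Z^\circ(t),\,Z(t-1)+\underline z\}$.
> 2. Update the quota $P(t)=\min\{Y^\circ(t),\,P(t-1)+\bar y\}$.
> 3. Assemble $(P(t)-Y(t-1))^+$.
> 4. Visit the products in any order and assemble as much of each as possible.

Step 4 gives away parts that the plan may need later. But a product that has run ahead of its quota needs nothing in Step 3, and the floor then supplies all its competitors.

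**Theorem 1 (Removing Holdback).** *Algorithm 1 defines a no-holdback policy. On every demand path and for all $t\ge t_0$, we have $Y(t)\ge P(t)$ and*
$$C(t)\le C^\circ(t)+h^\top\big(Z(t)-Z^\circ(t)\big)+c^\top\big(Y^\circ(t)-P(t)\big).$$

Because (2) omits one user, the caps can lie above mean demand while the floors lie below mean usage. From now on we take
$$\theta=\frac{\mu_{\min}}{2\bar a},\qquad \bar y=\mu+\theta\mathbf 1,\qquad \underline z=A^\top(\mu-\theta\mathbf 1).\tag{3}$$
Condition (2) holds because $(A^\top\bar y-\underline z)_j\le2\bar a\theta=\mu_{\min}\le A_{i'j}\bar y_{i'}$. Both error terms in Theorem 1 then behave like stable queues.

**Theorem 2 (Price Independent of Lead Times).** *There is a constant $K_A$, depending only on $A$, such that for all costs, demand distributions and lead times,*
$$J^{\rm NH}-J^*\le K_A\,\bar c\,\frac{\sigma^2}{\mu_{\min}} .$$
*If $\|d(t)-\mu\|_1\le\mu_{\min}/K_A$ almost surely, then a no-holdback policy is exactly optimal.*

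By (1), $C(t)$ is at least a constant multiple of $|Z_j(t)-(A^\top D(t))_j|$. Hence $J^*=\Omega(\sqrt L)$ whenever a component with the longest lead time has random usage. In that case Theorem 2 gives $J^{\rm NH}/J^*=1+O(L^{-1/2})$.

Our bound on $K_A$ is doubly exponential in $m+n$, because it passes through the sensitivity of a multistage linear program. For equal lead times this can be avoided.

**Theorem 3 (Polynomial Dependence on System Size).** *Suppose that all lead times equal $L$ and $d(t)\in[0,\bar d]^m$. Let $\chi=\bar c/\min_ib_i$ and $\lambda=\log(8m\bar a\chi L\bar d/\mu_{\min})$. Then*
$$J^{\rm NH}-J^*=O\Big(\bar a\,\chi^2m^3\,\bar c\,\frac{\bar d^{\,2}}{\mu_{\min}}\,\lambda^3\Big),$$
*with an absolute implied constant.*

## 4 Analytical Studies

Two small systems show that the demand dependence in Theorem 2 is sharp and that the orders must be allowed to change.

**One Shared Component.** Two products each use one unit of a single component. Assume $b_1>b_2$ and $\operatorname{Var}(d_1+d_2)>0$. Let $\rho=\mu_1+\mu_2$ and
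$$G=\sup_{u\ge0}\big(D_1(u)-\rho u\big).$$
This is the stationary backlog of product 1 when it is served at the constant rate $\rho$.

**Theorem 4 (Exact Limiting Price).** *In this system,*
$$\lim_{L\to\infty}\big(J^{\rm NH}-J^*\big)=h\int_0^\infty\Big(\frac{b_1+h}{b_2+h}\,\mathbb P(G>r)-1\Big)^+dr .$$

Put $g=(b_1+h)/(b_2+h)$. The limit is zero exactly when $\mathbb P(G>0)\le1/g$.

Now fix the law of $d_1$ and let $d_2\equiv\mu_2\downarrow0$. Then $2\mu_2G/\sigma^2$ has mean at most one and converges in law to a unit exponential [5, 6]. After this rescaling, the integrand is at most $g$ and vanishes beyond $g$ by Markov's inequality. By dominated convergence, the limiting price is asymptotic to
$$h\,(g-1-\log g)\,\frac{\sigma^2}{2\mu_{\min}},$$
which matches the order in Theorem 2.

**The M-System.** Product 0 uses one unit each of components 1 and 2, and product $j\in\{1,2\}$ uses one unit of component $j$. Let $h=(1,1)$ and $b=(3,1,1)$. Demand is uniform on $\{0,e_0,e_1,e_2\}$, and both lead times equal $L$. The following is a periodic-review version of the phenomenon in [12].

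**Proposition 1.** *In this system, every no-holdback policy with base-stock orders, $Z(t)=A^\top D(t-L)+x$ for some $x\ge0$ and all $t\ge L$, costs at least $J^*+\Omega(\sqrt L)$.*

**Insights on Heuristics.** In the M-system, no-holdback with base-stock orders loses a fixed fraction of the optimal cost, while no-holdback with order floors loses a bounded amount. A large gap between a learned policy and a no-holdback heuristic is therefore not by itself evidence against the rule. Theorem 4 identifies a loss that no ordering policy removes. Delaying a cheap product frees parts only as fast as that product sells, so a slow seller is a poor substitute for a reserve.

## 5 Conclusion

When orders can adapt, the price of no-holdback stays bounded as lead times grow, for every bill of materials. Its worst-case order in the demand parameters is $\sigma^2/\mu_{\min}$. Theorem 1 makes no distributional assumption, so it can be applied directly to a learned policy.

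The other results concern average cost with a known demand law. Their constants are too large to settle the numerical price in the PC-system of [14]. We do not know whether Theorem 3 extends to unequal lead times.

# Appendix

## A The Static Relaxation

We use the stochastic-programming lower bound of [2, 9, 10]. Stability of its solutions is central in [9], and Lemma 2 is a continuous relative of the finiteness theorems in [1]. We include proofs in the form that we need.

Let $W(t)=D(t)-t\mu$. Let $0=\ell_0<\ell_1<\dots<\ell_K=L$ list zero and the distinct lead times, and put $\xi_k=W(t-\ell_{k-1})-W(t-\ell_k)$. Parametrize the decisions for a period $t\ge L$ by $(x,u)$, where
$$Y(t)=D(t-L)+L\mu+u,\qquad Z(t)=A^\top\big(D(t-L)+L\mu\big)+x.\tag{4}$$
Then $B=\sum_k\xi_k-u$ and $I=x-A^\top u$. Define
$$\Phi(\xi,x,u)=h^\top I+b^\top B+2\bar c\,\big(\|I^-\|_1+\|B^-\|_1\big).$$

This function is convex, nonnegative and Lipschitz. It is at least $\epsilon_0\|(x,u)\|_1-O(\|\xi\|_1)$ for some $\epsilon_0>0$. Every minimizer over $u$ has $B,I\ge0$, since otherwise lowering a suitable $u_i$ changes $\Phi$ at a rate of at most $c_i-2\bar c<0$.

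Minimize $\Phi$ over $u$. Then, for $k=1,\dots,K$ in turn, average over $\xi_k$ and minimize over those $x_j$ with $L_j=\ell_k$. Call the resulting number $\underline J$. Since $\xi_k$ is independent of $\mathcal F_{t-\ell_k}$, successive conditioning gives $\mathbb EC(t)\ge\underline J$ for every policy. Hence $J^*\ge\underline J$.

Call a convex function *$N$-polyhedral* if it is affine on each cell of a finite hyperplane arrangement whose normals have integer entries of absolute value at most $N$. Fixing variables and taking finite nonnegative combinations preserve this property.

**Lemma 1.** *Let $f(v,s)$ be $N$-polyhedral and coercive in $s\in\mathbb R$. Then $\min_sf$ is $2N^2$-polyhedral, and the least minimizer $s(v)$ is $N$-Lipschitz in $\|\cdot\|_1$.*

*Proof.* The hyperplanes that involve $s$ are graphs $s=l_r(v)$, with gradient entries bounded by $N$. Cut $v$-space by the remaining hyperplanes and by the hyperplanes $l_r=l_{r'}$. These have integer normals bounded by $2N^2$.

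Over an open cell the graphs do not cross, and $f$ is affine on each strip between them. The least minimizer is the lower boundary of the first strip on which $\partial_sf\ge0$. So on that cell $s(v)$ equals a single $l_r$, and $\min_sf$ is affine.

Choose $\epsilon>0$ smaller than every nonzero value of $|\partial_sf|$. Then $s(v)$ is the unique minimizer of $f+\epsilon s$, so it is continuous in $v$. The Lipschitz bound follows. □

**Lemma 2.** *Let $\kappa=(2\bar a)^{2^{m+n}}$. There is a map $\xi\mapsto(x,u)$, $\kappa$-Lipschitz in $\|\cdot\|_1$, with $B,I\ge0$ for every $\xi$ and expected cost $\underline J$. If $L_j=\ell_k$, then $x_j$ depends only on $\xi_{k+1},\dots,\xi_K$.*

*Proof.* First let each $\xi_k$ have finite support. The function $\Phi$ is $\bar a$-polyhedral. Eliminate the $m+n$ decision variables one at a time by Lemma 1. The successive bounds satisfy $2N_r=(2\bar a)^{2^r}$. Composing the least minimizers gives a map with Lipschitz constant at most $\prod_{r<m+n}(1+N_r)\le\kappa$.

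In general, approximate each $\xi_k$ within $\epsilon$ in $L^1$ by a finitely supported variable. Since $\Phi$ is Lipschitz, $\underline J$ changes by $O(\epsilon)$. The resulting map is feasible everywhere and has cost $\underline J+O(\epsilon)$ under the true law. Coercivity bounds its value at $\xi=0$. Let $\epsilon\to0$ and apply the Arzelà–Ascoli theorem and Fatou's lemma. □

Through (4), this map defines a plan.

## B Proofs

**Proof Roadmap.** Section B.1 proves Theorem 1 and reduces Theorems 2 and 3 to bounding the bursts of a plan. Sections B.2 and B.3 do this for two different plans. Sections B.4 and B.5 treat the two small systems.

We use two published estimates.

- **Kingman's bound [5].** A mean-zero random walk $X$ with step variance $v$ satisfies $\mathbb E\sup_{u\ge0}(X_u-\eta u)\le v/(2\eta)$ for every $\eta>0$.
- **A Wasserstein central limit theorem [11].** Consider a sum of $N$ independent mean-zero vectors in $\mathbb R^m$, each of Euclidean norm at most $R$. Its Euclidean 1-Wasserstein distance from the centered Gaussian with the same covariance is $O(Rm\log 2N)$.

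### B.1 The Sample-path Arguments

*Proof of Theorem 1.* The process $Z$ is nondecreasing and has the required measurability. Assume inductively that $Y(t-1)\ge P(t-1)$, and let $y=(P(t)-Y(t-1))^+$. Then $y\le\bar y$ and $Y(t-1)+y\le D(t)$.

Fix a component $j$. There are two cases.

- If $y_i>0$ for every user $i$ of $j$, then cumulative usage after Step 3 is $(A^\top P(t))_j\le(A^\top Y^\circ(t))_j\le Z^\circ_j(t)\le Z_j(t)$.
- If some user has $y_i=0$, then (2) gives $(A^\top y)_j\le\underline z_j\le Z_j(t)-Z_j(t-1)$.

So Step 3 is feasible, and $Y(t)\ge P(t)$. After Step 4, each product has no backlog or lacks a component. The cost bound follows from (1). □

Define the bursts of a plan by
$$\Delta^Y_i(t)=\max_{t_0\le s\le t}\big[Y^\circ_i(t)-Y^\circ_i(s)-(t-s)\bar y_i\big],$$
$$\Delta^Z_j(t)=\max_{t_0\le s\le t}\big[(t-s)\underline z_j-Z_j^\circ(t)+Z_j^\circ(s)\big].$$

**Lemma 3.** *If $D-Y^\circ$ and $Z^\circ-A^\top Y^\circ$ are bounded in $L^2$, then Algorithm 1 with (3) has*
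$$J\le\sup_{t\ge t_0}\mathbb E\big[C^\circ(t)+c^\top\Delta^Y(t)+h^\top\Delta^Z(t)\big].$$

*Proof.* Unrolling the recursions gives
$$Y_i^\circ(t)-P_i(t)=\max\{\Delta_i^Y(t),\ Y_i^\circ(t)-(t-t_0+1)\bar y_i\},$$
$$Z_j(t)-Z_j^\circ(t)=\max\{\Delta_j^Z(t),\ (t-t_0+1)\underline z_j-Z_j^\circ(t)\}.$$
The second entries are start-up terms. Each is at most $X_t-\theta t$, where $X_t$ is a multiple of $\|W(t)\|_1$ plus a nonnegative $L^2$-bounded variable. The family $X_t^2/t$ is uniformly integrable, so
$$\mathbb E(X_t-\theta t)^+\le\theta^{-1}\,\mathbb E\big[X_t^2/t;\ X_t^2/t>\theta^2t\big]\to0.\tag{5}$$
Now apply Theorem 1. □

### B.2 Proof of Theorem 2

Use the plan of Lemma 2 with $t_0=L$, and put
$$\Omega(s,t)=\sum_{k=0}^K\|W(t-\ell_k)-W(s-\ell_k)\|_1 .$$
Between periods $s$ and $t$, the vector $\xi$ moves by at most $2\Omega$ in $\|\cdot\|_1$. By (4), every coordinate of
$$Y^\circ(t)-Y^\circ(s)-(t-s)\mu\qquad\text{and}\qquad Z^\circ(t)-Z^\circ(s)-(t-s)A^\top\mu$$
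is at most $3\kappa\Omega$ in absolute value. Hence every burst is at most
$$\max_{t_0\le s\le t}\big[3\kappa\,\Omega(s,t)-\theta(t-s)\big].\tag{6}$$

Give coordinate $i$ of the $k$th term of $\Omega$ the share $\theta\sigma_i/((K+1)\sigma)$ of the drift. Coordinates with $\sigma_i=0$ vanish. Applying Kingman's bound to both signs of each time-reversed walk shows that (6) has mean at most $9\kappa^2(K+1)^2\sigma^2/\theta$.

We have $K\le n$ and $\|h\|_1+\|c\|_1\le2m\bar c$. Lemma 3 therefore gives
$$J\le\underline J+K_A\,\bar c\,\sigma^2/\mu_{\min},\qquad K_A=36\,\bar a\,m(n+1)^2\kappa^2 .$$
If $\|d(t)-\mu\|_1\le\mu_{\min}/K_A$, then (6) is zero and $J=\underline J$. Both claims now follow from $J^*\ge\underline J$. □

### B.3 The Averaging Arguments

*Proof of Theorem 3.* We build a plan that averages many optimal solutions and replaces only logarithmically many of them in each period. It moves slowly however sensitive the individual solutions are.

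**Step 1: the one-period problem.** Here $K=1$, and $x$ in Lemma 2 is a constant. Let $S(t)=W(t)-W(t-L)$ and
$$\phi(\xi)=\min\{h^\top(x-A^\top u)+b^\top(\xi-u):\ u\le\xi,\ A^\top u\le x\}.$$
Then $\underline J=\mathbb E\phi(S(t))$. Let $\beta(\xi)=\xi-u(\xi)\ge0$ be the optimal backlog.

Replacing $u$ by $u-(\xi-\xi')^+$ shows that
$$\phi(\xi')-\phi(\xi)\le b^\top(\xi'-\xi)^++(Ah)^\top(\xi-\xi')^+\le\bar c\,\|\xi-\xi'\|_1 .$$
This is a one-period counterpart of the asymmetric Lipschitz property in [14].

Jensen's inequality and comparison with $x=0$ give $\phi(0)\le\underline J\le\bar c\,m\bar d\sqrt L$. Since $b^\top\beta\le\phi$,
$$\|\beta(\xi)\|_1\le\chi\big(m\bar d\sqrt L+\|\xi\|_1\big).\tag{7}$$

**Step 2: the plan.** Fix $H=2^p\le L$. For $q=0,\dots,p$, define the extrapolations
$$\zeta_q(t)=S(t-2^q)+2^{p-q}\big(S(t)-S(t-2^q)\big).$$
With $M_q=\sum_{0\le a<2^q}S(t-a)$, we have
$$\sum_{0\le a<2^q}\zeta_q(t-a)=(2^{p-q+1}-1)M_q-(2^{p-q}-1)M_{q+1}.$$
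The sum over $q$ telescopes to $(2H-1)S(t)$. Thus $S(t)$ is the average of these $2H-1$ points.

For $t\ge t_0=3L$, take $Z^\circ$ from (4) and set $Y^\circ=D-B^\circ$, where
$$B^\circ(t)=\frac1{2H-1}\sum_{q=0}^p\ \sum_{0\le a<2^q}\beta\big(\zeta_q(t-a)\big).$$
By linearity this is a plan, and $C^\circ(t)$ is the corresponding average of the values $\phi(\zeta_q(t-a))$.

**Step 3: its cost.** Each $\zeta_q(t)$ is a weighted sum of at most $2L$ centered demands. Its weight vector $w$ satisfies
$$\|w\|_\infty=H/2^q,\qquad\|w\|_1\le3L,\qquad L\le\|w\|_2^2\le L+2H^2/2^q .$$
Let $\mathcal N$ be a centered Gaussian with the covariance of $d(1)$. Compare $\zeta_q$ with $\|w\|_2\mathcal N$ and $S$ with $\sqrt L\,\mathcal N$ by the central limit theorem. The two Gaussian scales differ by at most $H^2/(2^q\sqrt L)$. Hence
$$\mathbb E\phi(\zeta_q)-\underline J\le\bar c\,\frac H{2^q}\Big(O(m^2\bar d\lambda)+\frac{m\bar dH}{\sqrt L}\Big).$$
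Level $q$ has weight at most $2^q/H$, and there are $p+1\le2\lambda$ levels. Therefore
$$\mathbb EC^\circ(t)\le\underline J+O\big(\bar c\,m^2\bar d\lambda^2+\bar c\,m\bar d\lambda H/\sqrt L\big).\tag{8}$$

**Step 4: its bursts.** Let $\Lambda=e^\lambda=4m\chi L\bar d/\theta$. By (7), we always have $\|\beta(\zeta_q)\|_1\le\theta\Lambda$. Let $U=C_0\chi m\bar d\sqrt\lambda$, where $C_0$ is a large absolute constant. By (7) and Hoeffding's inequality,
$$\|\beta(\zeta_q)\|_1\le U\big(\sqrt L+H2^{-q/2}\big)\tag{9}$$
except with probability $\Lambda^{-5}$.

Choose $H$ to be the largest power of two not exceeding $\min\{L,\,16U\lambda\sqrt L/\theta\}$. Then, for all $q\le p$,
$$\sqrt L/H\le2\cdot2^{-q/2}+\theta/(8U\lambda).$$

Consider
$$R_i=\max_{0\le\tau\le t-t_0}\big[B_i^\circ(t-\tau)-B_i^\circ(t)-\theta\tau/2\big].$$
Only lags $\tau\le2\Lambda$ matter, and they involve at most $3\Lambda^2$ values of $\beta$. Failures of (9) therefore contribute at most $\theta$ to $\mathbb ER_i$.

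Over $\tau$ periods, at most $\min(\tau,2^q)$ terms of level $q$ leave the average, and the entering terms are nonnegative. Also $\sum_q\min(\tau,2^q)2^{-q/2}\le7\sqrt\tau$. When (9) holds throughout,
$$B_i^\circ(t-\tau)-B_i^\circ(t)\le U\sum_q\min(\tau,2^q)\Big(\frac{\sqrt L}H+2^{-q/2}\Big)\le21U\sqrt\tau+\frac{\theta\tau}4 .$$
So $\mathbb ER_i=O(U^2/\theta)$.

Finally,
$$\Delta^Y_i\le R_i+\max_s\big[W_i(t)-W_i(s)-\theta(t-s)/2\big],$$
$$h^\top\Delta^Z\le\sum_i(Ah)_i\max_s\big[W_i(s-L)-W_i(t-L)-\theta(t-s)\big].$$
Kingman's bound gives $\mathbb E[c^\top\Delta^Y+h^\top\Delta^Z]=O(\bar c\,mU^2/\theta)$. Together with (8) and Lemma 3, this yields $J-\underline J=O(\bar c\chi^2m^3\bar d^{\,2}\lambda^3/\theta)$. □

### B.4 Proof of Theorem 4

Write $\Sigma=D_1+D_2$, $Q=\Sigma-Z$ and $z(t)=Z(t)-Z(t-1)$. The period cost splits as
$$C=hQ^-+b_2Q^++\Gamma,\qquad\Gamma=(c_1-c_2)B_1+c_2\min\{I,\,B_1+B_2\}\ge0 .$$
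Given $\mathcal F_{t-L}$, the first two terms have mean $N(Z(t)-\Sigma(t-L))$, where
$$N(x)=\mathbb E\big[h(x-\Sigma(L))^++b_2(\Sigma(L)-x)^+\big].$$

Let $x_L$ minimize $N$, and put $\alpha=h/c_2$. The right derivative of $N$ is $h-c_2\mathbb P(\Sigma(L)>x)$. The central limit theorem gives two facts as $L\to\infty$.

- **(a)** For fixed $y$, $\mathbb P(\Sigma(L)\ge x_L+y)\to\alpha$ and $N(x_L+y)-N(x_L)\to0$.
- **(b)** For fixed $\epsilon>0$, $N(x_L+\epsilon\sqrt L)-N(x_L)\to\infty$.

Let $\psi(v)=c_2v^++(c_1-c_2)v^-$. We will prove
$$J^{\rm NH}-N(x_L)\to\alpha\,\mathbb E\psi(-G),\qquad J^*-N(x_L)\to\alpha\min_{r\ge0}\mathbb E\psi(r-G).\tag{10}$$
The theorem follows, because $\mathbb E\psi(r-G)$ has the nondecreasing right derivative $c_2-c_1\mathbb P(G>r)$.

**Step 1: an auxiliary problem.** This is a capacitated inventory problem in the style of [3]. For $z\in\mathbb R^k$, let $V_k(z)$ be the infimum of $\mathbb E\sum_{s=1}^k\psi(v_s)$ over nonanticipating $v_s$ satisfying
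$$v_s\le v_{s-1}+z_s-d_1(s),\qquad s\ge2 .$$
Let $V_k^0(z)$ be the value under the extra constraint $v_s\le0$. Both functions are finite, convex and nonincreasing in $z$.

Take $z=\rho\mathbf 1$, and define $G_1=0$ and $G_s=(G_{s-1}+d_1(s)-\rho)^+$. The laws of $G_s$ increase to that of $G$, which is integrable. In the constrained problem $v_s=-G_s$ is optimal, so $V_k^0(\rho\mathbf 1)/k\to\mathbb E\psi(-G)$.

For $V_k$, the dynamic program is $f_1=\psi$ and
$$f_{q+1}(v)=\psi(v)+\mathbb E\min_{v'\le v+\rho-d_1}f_q(v').$$
With $q$ periods left, it is optimal to take the smaller of the upper bound on $v_s$ and the least minimizer $r_q$ of $f_q$. The right derivatives satisfy $f_{q+1}'(v)=\psi'(v)+\mathbb E\min\{0,f_q'(v+\rho-d_1)\}$. By induction they are nonincreasing in $q$, so $0=r_1\le r_2\le\cdots$.

The optimal $v_s$ thus lies between $r_{k-s+1}-G_s$ and $r_k-G_s$. If $r_q\uparrow r<\infty$, then $V_k(\rho\mathbf 1)/k\to\mathbb E\psi(r-G)$. If $r_q\to\infty$, the ratio would diverge. In either case,
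$$\liminf_k V_k(\rho\mathbf 1)/k\ge\min_{r\ge0}\mathbb E\psi(r-G).$$

**Step 2: lower bounds.** Fix $k$ and $\epsilon>0$, let $L>k$, and take any policy with finite average cost. For $t\ge L$, define
$$E_t=\{Z(t)-\Sigma(t-L)\le x_L+\epsilon\sqrt L\},\qquad E_t'=\{\Sigma(t-k)-\Sigma(t-L)\ge x_L+\epsilon\sqrt L\}.$$
The event $E_t$ and the vector $\mathbf z=(z(t-k+1),\dots,z(t))$ are $\mathcal F_{t-L}$-measurable. The event $E_t'$ is independent of $\mathcal F_{t-L}$. Its probability $\alpha'$ tends to $\alpha$ as $L\to\infty$ and then $\epsilon\to0$.

On $E_t\cap E_t'$ we have $Q(s)\ge0$ for $t-k<s\le t$. Hence $\Gamma(s)\ge\psi(v(s))$ for $v=I-B_1$, and this process satisfies $v(s)\le v(s-1)+z(s)-d_1(s)$. Under no-holdback, $Q(s)\ge0$ also forces $I(s)=0$, so $v(s)\le0$.

Let $V=V_k^0$ for the no-holdback bound and $V=V_k$ for the unrestricted bound. Let $-\pi\le0$ be a subgradient of $V$ at $\rho\mathbf 1$. Conditioning on $\mathcal F_{t-k}$ gives
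$$\sum_{t-k<s\le t}\mathbb E\Gamma(s)\ \ge\ \alpha'\,\mathbb E[\mathbf 1_{E_t}V(\mathbf z)]\ \ge\ \alpha'\big[V(\rho\mathbf 1)+\pi^\top(\rho\mathbf 1-\mathbb E\mathbf z)\big]-\big(V(\rho\mathbf 1)+\rho\|\pi\|_1\big)\mathbb P(E_t^c),$$
where the last step uses $\mathbf z\ge0$.

By (b), the excess of $N$ on $E_t^c$ outweighs the last term once $L$ is large, uniformly over policies. Thus
$$\mathbb E[hQ^-(t)+b_2Q^+(t)]+\frac1k\sum_{t-k<s\le t}\mathbb E\Gamma(s)\ge N(x_L)+\frac{\alpha'}k\big[V(\rho\mathbf 1)+\pi^\top(\rho\mathbf 1-\mathbb E\mathbf z)\big].$$

Finite average cost and $Z\le\Sigma+I$ give a sequence of horizons $T\to\infty$ with $\mathbb EZ(T)\le\rho T+O(1)$. Averaging over $L\le t\le T$ along this sequence yields
$$J\ge N(x_L)+\alpha'\,V(\rho\mathbf 1)/k .$$
Let $L\to\infty$, then $\epsilon\to0$, and then $k\to\infty$. This gives both lower bounds in (10).

**Step 3: upper bounds.** We combine an order floor with stock rationing as in [4]. Fix $r\ge0$ and $0<\eta<\mu_2$. For $t\ge L$, set
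$$Z(t)=\max\{\Sigma(t-L)+x_L,\ Z(t-1)+\rho-\eta\},$$
$$R(t)=\min\{r,\ R(t-1)+\rho-\eta-d_1(t)\},$$
with $R(L-1)=-D_1(L-1)$. Serve product 1 as far as possible. Then serve product 2 from the stock above $R(t)^+$. For $r=0$ this is a no-holdback policy.

By induction, $I-B_1\ge R$. Since $IB_1=0$, we obtain $B_1\le R^-$ and $\min\{I,B_1+B_2\}\le R^+$. If $Q<-r$, there is no backlog. Hence
$$\Gamma(t)\le\psi(R(t))\,\mathbf 1\{\Sigma(t)-\Sigma(t-L)\ge x_L-r\}.$$

Start-up terms vanish in $L^1$, as in (5). Let $G^\eta=\sup_u(D_1(u)-(\rho-\eta)u)$. Reversing time gives
$$\limsup_t\mathbb E\Gamma(t)\le\mathbb E\big[\psi(r-G^\eta)\,\mathbf 1\{\Sigma(L)\ge x_L-r\}\big].$$
The variable $G^\eta$ is an $L^1$ limit of functions of finitely many demands, and conditioning on finitely many demands does not change the limit in (a). So the right side tends to $\alpha\,\mathbb E\psi(r-G^\eta)$ as $L\to\infty$.

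Up to a start-up term, the overshoot $Z(t)-\Sigma(t-L)-x_L\ge0$ is stochastically dominated by $X=\sup_u((\rho-\eta)u-\Sigma(u))$. This variable is integrable, and its law does not depend on $L$. Since $N(x_L+y)-N(x_L)\le hy$, fact (a) and dominated convergence give $\mathbb EN(x_L+X)-N(x_L)\to0$.

Finally let $\eta\downarrow0$, so that $G^\eta\downarrow G$. This proves (10). □

### B.5 Proof of Proposition 1

Let $S_i(t)=D_i(t)-D_i(t-L)$. For $j=1,2$, let
$$Q_j=S_0+S_j-x_j=B_0+B_j-I_j .$$
Then $C\ge|Q_1|+|Q_2|+B_0$. The choice $B_0=0$, $B_j=Q_j^+$ in the relaxation shows that $\underline J\le\sum_j\min_{x_j}\mathbb E|Q_j|$. By Section B.2, $J^*\le\underline J+O(1)$.

If some $x_j>L/2+\sqrt L$, then $\mathbb E|Q_j|$ exceeds its minimum by $\Omega(\sqrt L)$, by the central limit theorem. So assume $x_j\le L/2+\sqrt L$ for both components. It suffices to show that $\mathbb EB_0(t)=\Omega(\sqrt L)$ for $t\ge2L$.

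No-holdback gives $I_jB_j=0$, so $I_j\le(B_0-Q_j)^+$. The smaller of the two deliveries in period $t$ is $d_0(t-L)$. At most $\max_jI_j(t-1)+d_0(t-L)$ units of product 0 are therefore built. It follows that
$$B_0(t)-S_0(t)\ge\min\Big\{B_0(t-1)-S_0(t-1),\ \min_{j=1,2}\big(S_j(t-1)-x_j\big)\Big\}.$$

Iterate this inequality back to period $t-L$, and consider the event
$$S_0(t-L)<\tfrac L4,\qquad S_0(t)>\tfrac L4+3\sqrt L,\qquad S_j(s)>\tfrac L4-\sqrt L\quad(j=1,2,\ \ t-L\le s\le t).$$
On this event, $B_0(t)\ge\sqrt L$. The demand covariance is nonsingular, and the event corresponds to a nonempty open set of rescaled paths. By Donsker's theorem, its probability is bounded away from zero for large $L$. □
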